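# Sharp Error and Stability Bounds for Berrut Approximated Coded Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berrut Approximated Coded Computing (BACC) evaluates a general function on $N+1$ workers, $s$ of which may straggle. Its original analysis bounds the error by $O((s+1)^3/N)$ and the Lebesgue constant by $O((s+1)^3\ln N)$. These guarantees (1) give convergence only for few stragglers, (2) have no matching lower bounds, and (3) need two derivatives. In this paper, we prove that the worst-case error of the same scheme is $\Theta((s+1)/N)$, and we determine the order of its Lebesgue constant, for every $s\le N-2$. For $s=o(N)$ we find the exact leading constants. We also obtain sharp bounds for random stragglers and for Lipschitz functions. Finally, we show that changing only the decoding weights gives second-order convergence, up to a logarithm.

## I. Introduction

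Coded computing protects a distributed computation from slow workers by giving each worker a combination of the inputs. Lagrange coded computing [2] recovers polynomials exactly once enough workers have answered. Jahani-Nezhad and Maddah-Ali [1] introduced BACC, which approximates general functions from any set of answers by means of Berrut's rational interpolant [3]. Their analysis estimates the mesh ratios of the surviving points and inserts them into general results of Floater and Hormann [4] and of Bos, De Marchi, Hormann and Sidon [5].

Later analyses follow the same route. For grids with comparable spacings it gives the error $O((s+1)^2/N)$ [6], [7], the best dependence on $s$ for this decoder that we know of. In [7], the squared error under independent stragglers is bounded by $O(\ln^4N/N^2)$ with high probability. In [8], the analysis is transferred to Chebyshev points of the first kind, and the recent multiple-function scheme [9] uses the bound of [1] unchanged.

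Other works replace the decoder. Smoothing splines give root mean squared error $O(((s+1)/N)^{3/2})$ when the second derivative is square integrable [6], [10]. Faster rates are proved for B-splines with four derivatives [11] and for Floater–Hormann interpolants with at least three [12].

In approximation theory, the Lebesgue constant of Berrut's interpolant is studied in [5], [13], [14]. For a complete equispaced grid, Mastroianni and Szabados [15] and Mascarenhas [16] determined the rate of convergence. The latter identified the leading error term, and is the closest precedent for our Theorem 4.

Three questions about BACC remain:

1. How many stragglers does it tolerate? The bound of [1] tends to zero only if $s=o(N^{1/3})$, and a quadratic bound only if $s=o(N^{1/2})$.
2. How strongly can stragglers amplify errors in the workers' answers?
3. How does the error depend on the batch size, and what happens for nonsmooth functions such as ReLU networks?

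In this paper, we answer these questions with matching upper and lower bounds. The main result, Theorem 3, removes the factor $1+\pi^2(s+1)(s+3)/4$ from the error bound of [1] under the same hypotheses. Theorem 4 shows that the remaining order and constant are optimal. In particular, BACC converges whenever $s=o(N)$. The proofs use no mesh ratios. They rest on a convexity argument that bounds the interpolant's denominator through all the surviving points together.

Section II recalls BACC and its known guarantees. Section III describes a reweighted decoder. Section IV states the analytical guarantees, and Section V treats the Lipschitz functions that arise in deep learning. The proofs are in the Supplementary Materials.

### A. Notation

We write $[n]=\{0,\dots,n\}$. Each space of matrices carries a fixed norm $|\cdot|$, and $\|g\|=\max_{[-1,1]}|g|$. For $g\in\mathcal C^2[-1,1]$, put $M_g=\|g'\|+\|g''\|$. The divided difference is $g[t,x]=(g(t)-g(x))/(t-x)$, with $g[x,x]=g'(x)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Throughout,
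$$h=\frac{\pi}{N},\qquad \delta=\frac{(s+1)\pi}{2N},\qquad \sigma=\sin\delta .$$

## II. Preliminaries

**Definition 1 (Berrut's Interpolant [3]).** For points $x_0>\dots>x_n$, the interpolant of $g$ is
$$r(x)=\sum_{i=0}^n\frac{(-1)^ig(x_i)}{x-x_i}\Bigg/\sum_{i=0}^n\frac{(-1)^i}{x-x_i}.\tag{1}$$
It has no real poles. We denote the absolute value of the denominator in (1) by $D(x)$.

**Definition 2 (Lebesgue Function).** The Lebesgue function of (1) is $\Lambda(x)=D(x)^{-1}\sum_i|x-x_i|^{-1}$, with $\Lambda(x_i)=1$. It is the largest factor by which errors in the values $g(x_i)$ can be amplified at $x$.

**Definition 3 (Straggler Factor).** For $t>0$, let
$$\beta(t)=\sum_{k\ge0}\frac{(-1)^k}{t+k}=\int_0^1\frac{y^{t-1}}{1+y}\,dy,\qquad \gamma_s=\frac1{\beta((s+1)/2)}.$$

**Remark 1.** The function $\beta$ is decreasing and convex, and $\beta(t)+\beta(t+1)=1/t$. Hence $s\le\gamma_s\le s+1$. Since $\gamma_0=2/\pi$, we have $\gamma_s\asymp s+1$.

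### A. An overview of BACC

The task is to compute $f(\mathbf X_0),\dots,f(\mathbf X_{K-1})$. The scheme of [1] has three steps.

1. The master forms the interpolant $u$ of type (1) with $u(\alpha_k)=\mathbf X_k$, where $\alpha_k=\cos\frac{(2k+1)\pi}{2K}$.
2. Worker $j\in[N]$ receives $u(z_j)$, where $z_j=\cos(jh)$, and returns $g(z_j)$, where $g=f\circ u$.
3. Let $\mathcal F$ be the set of responding workers. We call their points $x_0>\dots>x_n$ the *survivors*, so that $n=N-s$. The master forms the interpolant $r_{\mathcal F}$ of $g$ at the survivors and outputs $r_{\mathcal F}(\alpha_k)$.

The worst-case error and Lebesgue constant are
$$\mathcal E_{N,s}(g)=\max_{|\mathcal F|=N+1-s}\|r_{\mathcal F}-g\|,\qquad \Lambda_{N,s}=\max_{|\mathcal F|=N+1-s}\ \max_{x\in[-1,1]}\Lambda(x).$$
The following result is quoted for comparison only.

**Theorem 1 ([1]).** *Let $s<N-2$, $g\in\mathcal C^2[-1,1]$ and $R=\pi^2(s+1)(s+3)/4$. The Lebesgue constant of BACC is at most $(1+R)(1+\pi^2(s+1)\ln(N-s))$. Its error is at most $2(1+R)\sigma\|g''\|$ for odd $N-s$, and at most $2(1+R)\sigma(\|g''\|+\|g'\|)$ for even $N-s$.*

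## III. The Proposed Decoder

All our results except Theorem 6 concern BACC exactly as described above. They show that its leading error term comes from the two ends of $[-1,1]$. This suggests weights that vanish there.

**Step 1.** Encoding and computation proceed as in BACC.

**Step 2.** The master outputs $\tilde r_{\mathcal F}(\alpha_k)$, where
$$\tilde r_{\mathcal F}(x)=\sum_{i}\frac{(-1)^i\sqrt{1-x_i^2}\;g(x_i)}{x-x_i}\Bigg/\sum_{i}\frac{(-1)^i\sqrt{1-x_i^2}}{x-x_i},\tag{2}$$
and terms with $x_i=\pm1$ are omitted.

**Remark 2.** Each output still costs $O(|\mathcal F|)$ operations. The weights are classical: (2) is Berrut's trigonometric interpolant [3] at the angles $\pm\arccos x_i$. The benefit of adjusting weights near the ends is also known [4], [16]. Our contribution here is the error bound under stragglers.

## IV. Analytical Guarantees

Except in Theorem 5, we assume $0\le s\le N-2$. We begin with the denominator.

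**Lemma 1.** *Let $x=\cos\varphi$, $\varphi\in[0,\pi]$, be a point other than a survivor, and put $v=\sin\varphi$. Let $\nu\in\{0,1,2\}$ be the number of sides of $x$ that contain an odd number of survivors.*

*(a) We have*
$$D(x)\ge\frac\nu2+\min\Big\{\frac{1-\sigma}{\sigma},\frac{1-\sigma^2}{4\sigma^2}\Big\}\ge\frac\nu2+\frac{1-\sigma}{2\sigma}.$$

*(b) If $\sigma\le1/2$, then $D(x)\ge1/(6\delta(v+\delta))$.*

*(c) If $v>0$, then $vD(x)\ge\frac{2}{\gamma_sh}-\frac8v$. If the stragglers are $j+1,\dots,j+s$ for some $j\in[N-s-1]$ and $\varphi=jh+\delta$, then also $vD(x)\le\frac{2}{\gamma_sh}+\frac8v$.*

*Proof.* Moving the survivors away from $x$, until they are packed against the two ends, can only decrease $D(x)$. The details are in Supplementary Section A. ∎

We call the situation in the second half of (c) a *block configuration*.

**Theorem 2.** *The worst-case Lebesgue constant satisfies*
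$$\Lambda_{N,s}\asymp\begin{cases}(s+1)\ln\dfrac{eN}{s+1},&N-s\text{ even},\\[2mm]\dfrac{N}{N-s}\,(s+1)\ln\dfrac{eN}{s+1},&N-s\text{ odd}.\end{cases}$$
*Moreover, as $(s+1)/N\to0$,*
$$\Lambda_{N,s}=(1+o(1))\,\gamma_s\ln\frac N{s+1}.\tag{3}$$

*Proof.* We bound $\Lambda(x)$ by a function of $D(x)$ and apply Lemma 1. See Supplementary Section B. ∎

The next theorem is the main result.

**Theorem 3.** *Let $g\in\mathcal C^2[-1,1]$. For every set of $s$ stragglers,*
$$\|r_{\mathcal F}-g\|\le2\sin\Big(\frac{(s+1)\pi}{2N}\Big)\|g''\|\tag{4}$$
*when $N-s$ is odd, and*
$$\|r_{\mathcal F}-g\|\le2\sin\Big(\frac{(s+1)\pi}{2N}\Big)\Big(\tfrac12\|g''\|+\|g'\|\Big)\tag{5}$$
*when $N-s$ is even. If $\sigma\le1/3$, the coefficient $2\sigma$ can be replaced by $\frac{\sigma(1+\sigma)}{2(1-\sigma)}$ in (4) and by $\frac{2\sigma}{2-\sigma}$ in (5).*

*Proof.* See Supplementary Section C. ∎

**Remark 3.** For $N=500$ and $s=19$, the coefficient of $\|g''\|$ falls from about $136$ in Theorem 1 to less than $0.036$. The bounds hold on all of $[-1,1]$, including points beyond the outermost survivors.

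**Theorem 4.** *(a) Fix $g\in\mathcal C^2[-1,1]$ and define*
$$\Gamma_\pm(g)=\max_{x\in[-1,1]}\sqrt{1-x^2}\,\big|g[1,x]\pm g[-1,x]\big|.$$
*As $(s+1)/N\to0$,*
$$\mathcal E_{N,s}(g)=\frac{\pi\gamma_s}{4N}\big(\Gamma_\pm(g)+o(1)\big),\tag{6}$$
*where the sign is that of $(-1)^{N-s}$. Further, $\Gamma_-(g)=0$ only for affine $g$, and $\Gamma_+(g)=0$ only for constant $g$.*

*(b) Take $g(z)=z^2/2$ for odd $N-s$ and $g(z)=z$ for even $N-s$. Then $\mathcal E_{N,s}(g)\ge c\sigma$ for all $N$ and $s$, and $\mathcal E_{N,s}(g)\to2$ as $s/N\to1$.*

*Proof.* See Supplementary Section D. ∎

**Remark 4.** By (b), the order of (4) and (5) is optimal for every $s$, and the constant $2$ cannot be lowered uniformly in $s$. By (a), the two refined coefficients in Theorem 3 are asymptotically attained when $s\to\infty$ and $s/N\to0$. These examples occur in BACC, since $K=2$ and $\mathbf X_k=\alpha_k$ give $u(z)=z$. Formula (6) also shows that extra smoothness does not improve the rate.

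**Theorem 5.** *Let $g\in\mathcal C^2[-1,1]$, and let each worker straggle independently with probability $p=1-q\in(0,1)$. Count the error as zero if no worker responds. Then, for every $x\in[-1,1]$,*
$$\mathbb E\,|r_{\mathcal F}(x)-g(x)|^2\le\frac{CM_g^2}{(qN)^2}.\tag{7}$$
*For $0<\varepsilon\le1/2$, with probability at least $1-\varepsilon$ we have $\|r_{\mathcal F}-g\|\le CM_g\ln(N/\varepsilon)/(qN)$. Conversely, for $g(z)=z$ and fixed $p$ and $x$,*
$$\liminf_{N\to\infty}\,(qN)^2\,\mathbb E\,|r_{\mathcal F}(x)-g(x)|^2\ge c\,p\,(1-x^2).$$

*Proof.* See Supplementary Section E. ∎

**Remark 5.** Averaging (7) over $x=\alpha_0,\dots,\alpha_{K-1}$ and applying Markov's inequality removes the factor $\ln^4N$ from the BACC bound of [7].

**Theorem 6.** *Let $s+1\le N/2$ and $g\in\mathcal C^2[-1,1]$. The decoder (2) has no pole in $[-1,1]$, and*
$$\|\tilde r_{\mathcal F}-g\|\le CM_g\,\frac{(s+1)(s+\ln N)}{N^2}.\tag{8}$$
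*No decoder that sees only the surviving samples can guarantee a uniform error below $cM_g(s+1)^2/N^2$ for all $g$ and $\mathcal F$.*

*Proof.* See Supplementary Section F. ∎

**Remark 6.** Thus (8) is optimal in order for $s\ge\ln N$. For $s=o(N)$ it decays faster than the rate $((s+1)/N)^{3/2}$ of [6], [10], although that rate needs only $g''\in L^2$. Piecewise linear interpolation also has second order between survivors. Theorem 6 shows that this order is available by reweighting (1).

## V. Application in Deep Learning

A ReLU network is Lipschitz but generally not differentiable, so Theorems 1 and 3 do not apply to it. Even for smooth $f$, their right-hand sides hide the batch size. The estimates in [9] for the first two derivatives of the encoding basis, at the points $\alpha_k$, have orders $K^2$ and $K^4$. The following bound involves only $f$ and the data.

**Theorem 7.** *Let $K\ge2$ and $s+1\le N/3$. If $f$ is $L$-Lipschitz and $|\mathbf X_k|\le B$ for all $k$, then for every set of $s$ stragglers,*
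$$\max_k|r_{\mathcal F}(\alpha_k)-f(\mathbf X_k)|\le C\,LB\,K\ln K\;\frac{s+1}{N}\ln\frac N{s+1}.\tag{9}$$
*Conversely, let $s\ge1$ and let $N/s$ be sufficiently large in terms of $K$. Then there are scalar data bounded by $B$, a piecewise linear $L$-Lipschitz $f$, and $s$ stragglers for which the reverse inequality holds with $c$ in place of $C$.*

*Proof.* See Supplementary Section G. ∎

**Remark 7.** The function in the converse is a ReLU network with one hidden layer, whose width grows with $N$. A logarithmic loss for Lipschitz functions is already known on a complete equispaced grid [15], [16].

## VI. Supplementary Materials

### A. Proof of Lemma 1

We first set up notation used in all the proofs. Fix $x=\cos\varphi$ other than a survivor, and write $D=D(x)$. The grid is symmetric, so it suffices to describe the left side of $x$. Let its survivors have angles $\varphi<\vartheta_1<\dots<\vartheta_m\le\pi$, and put
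$$a(\theta)=\frac1{x-\cos\theta}=\frac{1}{2\sin\frac{\theta+\varphi}2\sin\frac{\theta-\varphi}2},\qquad A=\sum_{i=1}^m(-1)^{i-1}a(\vartheta_i),\qquad S=\sum_{i=1}^ma(\vartheta_i).$$
On $(\varphi,\pi]$ the function $a$ is positive and decreasing. It is convex, because $\ln a$ is convex.

Subscripts $-$ and $+$ denote the left and right sides. The nearest survivors on the two sides enter the denominator of (1) with the same sign. Hence
$$D=A_-+A_+,\qquad \Lambda(x)=(S_-+S_+)/D.$$
For $\theta,\varphi\in[0,\pi]$, we have $2\sin\frac{\theta+\varphi}2\ge\sin\theta+\sin\varphi$ and $\sin\frac{|\theta-\varphi|}2\ge|\theta-\varphi|/\pi$. Thus
$$|\cos\theta-\cos\varphi|\ge(\sin\theta+\sin\varphi)\,|\theta-\varphi|/\pi.\tag{S.1}$$

**Packing the survivors.** Let $m\ge1$ and $\vartheta_i^*=\pi-(m-i)h$, so that $\vartheta_i^*\ge\vartheta_i$. Every nonnegative, decreasing, convex function $b$ on $(\varphi,\pi]$ satisfies
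$$\sum_i(-1)^{i-1}b(\vartheta_i)\ge\sum_i(-1)^{i-1}b(\vartheta_i^*)\ge\tfrac12\big(b(\vartheta_1^*)-(-1)^mb(\pi)\big).\tag{S.2}$$
Indeed, for odd $i<m$,
$$b(\vartheta_i)-b(\vartheta_{i+1})\ge b(\vartheta_i)-b(\vartheta_i+h)\ge b(\vartheta^*_i)-b(\vartheta^*_{i+1}),$$
and an unpaired last term is at least $b(\pi)$. This proves the first inequality. The two sides of the second differ by $\frac12\sum_{i<m}(-1)^{i-1}(b(\vartheta_i^*)-b(\vartheta_{i+1}^*))$. This is nonnegative, since the differences are nonnegative and decreasing.

**Parts (a) and (b).** Suppose both sides contain survivors. After packing, the two innermost survivors are $\xi_-=\cos(\psi+\delta)$ and $\xi_+=\cos(\psi-\delta)$, where $\delta\le\psi\le\pi-\delta$ and $|\psi-\varphi|<\delta$. Put $y=\sin\psi$, $P_-=1+\xi_-$ and $P_+=1-\xi_+$. Then $\sigma\le y\le\min\{1,v+\delta\}$, and
$$\xi_+-\xi_-=2\sigma y,\qquad P_-+P_+=2-2\sigma y,\qquad\sqrt{P_-P_+}=y-\sigma.$$
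Since $a(\pi)\ge1/2$, inequality (S.2) gives
$$2D-\nu\ge\frac{P_-}{(x-\xi_-)(1+x)}+\frac{P_+}{(\xi_+-x)(1-x)}\ge\frac{(P_-^{1/3}+P_+^{1/3})^3}{2(\xi_+-\xi_-)}.$$
The last step is Hölder's inequality with three factors. By the AM–GM inequality, the cube is at least $P_-+P_++6\sqrt{P_-P_+}$. Therefore
$$D-\frac\nu2\ge H(y):=\frac{1-\sigma y+3(y-\sigma)}{4\sigma y}.\tag{S.3}$$

If one side has no survivors, say the right side, then $s\ge1$ and $\vartheta_1^*=sh$. Now (S.2) gives
$$2D-\nu\ge\frac{1+z_s}{(x-z_s)(1+x)}\ge\tfrac12\cot^2\frac{sh}2\ge\tfrac12\cot^2\delta=2H(\sigma).$$
So (S.3) holds with $y=\sigma$.

The function $H$ is affine in $1/y$. Its minimum on $[\sigma,1]$ is therefore $H(1)=(1-\sigma)/\sigma$ or $H(\sigma)=(1-\sigma^2)/(4\sigma^2)$. Both are at least $(1-\sigma)/(2\sigma)$, which proves (a). The numerator of $H$ increases with $y$, so $H(y)\ge(1-\sigma^2)/(4\sigma y)$. For $\sigma\le1/2$, this proves (b).

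**Part (c).** Write
$$va(\theta)=\frac1{\theta-\varphi}+\Big(\frac12\cot\frac{\theta-\varphi}2-\frac1{\theta-\varphi}\Big)-\frac12\cot\frac{\theta+\varphi}2.$$
The last two terms are monotone on $(\varphi,\pi]$, with absolute values at most $1/\pi$ and $1/v$. An alternating sum of a monotone sequence has absolute value at most twice the largest absolute value of a term.

Let $A^*$ be the value of $A$ after packing, and put $t=(\pi-\varphi)/h-m+1>0$. The first term contributes $h^{-1}\sum_{k=0}^{m-1}(-1)^k/(t+k)$ to $vA^*$. This differs from $\beta(t)/h$ by at most $1/(\pi-\varphi)\le1/v$. Hence
$$|vA^*-\beta(t)/h|\le4/v,$$
also when $m=0$.

The two sides satisfy $t_-+t_+=s+1$, so convexity gives $\beta(t_-)+\beta(t_+)\ge2/\gamma_s$. Together with $A\ge A^*$, this proves the lower bound. In a block configuration, $A=A^*$ and $t_\pm=(s+1)/2$, which gives the upper bound. ∎

### B. Proof of Theorem 2

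**Bounding $\Lambda(x)$ through $D$.** Define the increasing concave function
$$\Psi(t)=\int_0^t\frac{d\tau}{\sqrt{2\tau+v^2\tau^2}}.$$
Then $\Psi(t)/t$ is decreasing and $\Psi(t)\le\sqrt{2t}$. For $v>0$,
$$\Psi(t)=v^{-1}\operatorname{arcosh}(1+v^2t)\le v^{-1}\ln(2+2v^2t).$$
For $\tau=a(\theta)-a(\pi)$, direct calculation gives
$$\tau=\frac{1+\cos\theta}{(x-\cos\theta)(1+x)},\qquad2+v^2\tau=\frac{(1+x)(1-\cos\theta)}{x-\cos\theta}.$$
It follows that $a(\theta)=\Psi'(\tau)|a'(\theta)|$. Since $\Psi'$ decreases, changing variables to $\tau$ shows that every measurable $J\subset(\varphi,\pi]$ satisfies
$$\int_Ja\le\Psi\Big(\int_J|a'|\Big).\tag{S.4}$$

Suppose $m\ge2$, and take $J=\bigcup_{i<m}[\vartheta_i,\vartheta_i+h]$. The numbers $\Delta_i=a(\vartheta_i)-a(\vartheta_i+h)$, $i<m$, decrease, and those with odd index sum to at most $A$. Thus $\int_J|a'|\le2A$. Also $ha(\vartheta_{i+1})\le\int_{\vartheta_i}^{\vartheta_i+h}a$, so
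$$S-a(\vartheta_1)\le\Psi(2A)/h.$$
We have two bounds for the remaining term:
$$a(\vartheta_1)\le A+a(\vartheta_2)\le A+\Psi(2A)/h,\qquad a(\vartheta_1)\le s\Delta_1+a(\vartheta_1^*)\le(s+2)A+a(\pi).$$
The second uses convexity, $\vartheta_1^*-\vartheta_1\le sh$, and (S.2). If $m\le1$, then simply $S=A$.

Add the two sides, using $\Psi(2A_-)+\Psi(2A_+)\le2\Psi(D)$ and $\frac1{1+x}+\frac1{1-x}=\frac2{v^2}$. We obtain
$$\Lambda(x)\le1+\frac{4\Psi(D)}{hD},\qquad \Lambda(x)\le s+2+\frac2{v^2D}+\frac{2\Psi(D)}{hD}.\tag{S.5}$$

**Case 1: $\sigma\le1/2$.** If $v\le\delta$, Lemma 1(b) gives $\Psi(D)/D\le\sqrt{2/D}\le\sqrt{24}\,\delta$. If $v>\delta$, it gives $D\ge1/(12\delta v)$, and we use the logarithmic bound on $\Psi$ at this value. In both situations,
$$\frac{\Psi(D)}D\le12\delta\ln\Big(2+\frac v\delta\Big),\qquad\Lambda(x)\le1+24(s+1)\ln\Big(2+\frac v\delta\Big).\tag{S.6}$$

**Case 2: $\sigma>1/2$.** Here $s+1\asymp N$, and (S.5) gives $\Lambda(x)\le1+CN/\sqrt D$. If $N-s$ is even, then $\nu=1$ and $D\ge1/2$. Otherwise Lemma 1(a) gives $D\ge\frac14\cos^2\delta\ge c(N-s)^2/N^2$. The two cases prove the upper bounds on the order.

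**The leading constant.** Let $\delta\to0$ and $\lambda=\ln(1/\delta)$. If $v\le\lambda\delta$, then (S.6) gives $\Lambda(x)=o(\gamma_s\lambda)$. If $v>\lambda\delta$, Lemma 1(c) gives
$$D\ge D_1:=\frac{2(1-8/\lambda)}{\gamma_shv},\qquad v^2D_1\asymp v/\delta\in[\lambda,1/\delta].$$
The second bound in (S.5), evaluated at $D_1$, is at most $(1+o(1))\gamma_s\lambda$.

Conversely, take a block configuration with $|\varphi-\pi/2|\le h$. Then $D=(2+o(1))/(\gamma_sh)$. Since $|x-z_j|\le|\varphi-jh|$, we have $S_-+S_+\ge\frac2h(\lambda-C)$. This proves (3).

**The remaining lower bounds.** By (3), we may assume $\delta\ge\delta_0$ for an absolute constant $\delta_0>0$. If $s=0$, then $N$ is bounded and $\Lambda_{N,s}\ge1$ suffices. Otherwise $s\asymp N$.

For odd $N-s$, take the survivors $z_s,\dots,z_N$ and $x=1$. Then $S_-\ge(N-s)/2$ and
$$D\le a(\vartheta_1)-a(\pi)=\tfrac12\cot^2(sh/2)\le C(N-s)^2/N^2.$$
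Hence $\Lambda(1)\ge cN^2/(N-s)$.

For even $N-s$, take the survivors $z_0,z_{s+1},\dots,z_N$ and $x=z_{s+1}+\sigma^2\cos\delta$. Since $z_{s+1}=\cos2\delta$, we have $A_+\le\sigma^{-2}$ and $A_-\le(1+z_{s+1})/(x-z_{s+1})^2=2\sigma^{-4}$. Also $1+x\le3\cos\delta\le\frac32(N-s)h$, so $S_-\ge2/(3h)$. Hence $\Lambda(x)\ge cN$. ∎

### C. Proof of Theorem 3

We start from the divided-difference form of the error, as in [4]. Let $\phi(t)=g[t,x]$. Then
$$\phi(t)=\int_0^1g'(x+\tau(t-x))\,d\tau,\qquad\phi'(t)=\int_0^1\tau g''(x+\tau(t-x))\,d\tau,$$
so $|\phi|\le\|g'\|$ and $|\phi'|\le\|g''\|/2$. By (1),
$$|r_{\mathcal F}(x)-g(x)|=|W|/D,\qquad W=\sum_{i=0}^n(-1)^i\phi(x_i).$$
Let $E$ be the set of $t\in[-1,1]$ with an odd number of survivors to their right, and let $\mu$ be its measure.

**Case 1: $n$ is even.** Here $\nu=1$, and
$$W=\phi(-1)+\int_E\phi'=\phi(1)-\int_{[-1,1]\setminus E}\phi'.$$
One of the two sets has measure at most $1$, so $|W|\le\|g'\|+\frac12\|g''\|$. Lemma 1(a) gives $D\ge1/(2\sigma)$, which proves (5).

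**Case 2: $n$ is odd.** Here $W=\int_E\phi'$, so the error is at most $\mu\|g''\|/(2D)$. If $\nu=2$, then (4) follows from $\mu\le2$ and $D\ge1/(2\sigma)$.

If $\nu=0$, pairing the survivors on each side gives $D=\int_E(t-x)^{-2}dt$. For $0\le\rho\le2$, the part of $[-1,1]$ at distance more than $\rho$ from $x$ has measure at most $2-\rho$. By rearrangement,
$$D\ge\int_{2-\mu}^2\rho^{-2}d\rho=\frac1{2-\mu}-\frac12,\qquad\text{equivalently}\qquad\frac\mu{2D}\le\frac1{D+1/2}.\tag{S.7}$$
Lemma 1(a) gives $D+1/2\ge1/(2\sigma)$, which proves (4).

**The refined coefficients.** Let $\chi=1$ on $E$ and $\chi=-1$ elsewhere. It has a constant value $\chi_j$ on each cell $(z_{j+1},z_j)$, and it changes sign exactly at the survivors. Any $k$ consecutive values $\chi_j$ split into at most $s+1$ alternating runs. Their sum therefore has absolute value at most $\min\{k,s+1\}$.

The cell lengths $2\sin(h/2)\sin((j+\frac12)h)$ are unimodal in $j$. Let $J$ be a union of consecutive cells. For each $\tau>0$, the cells of $J$ longer than $\tau$ are consecutive. Apply the preceding bound to them and integrate over $\tau$. This bounds $|\int_J\chi|$ by the total length of the $s+1$ longest cells of the grid. These can be taken consecutive, so
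$$\Big|\int_J\chi\Big|\le2\sigma.\tag{S.8}$$
Taking $J=[-1,1]$ gives $\mu\le1+\sigma$. For $\sigma\le1/3$, Lemma 1(a) gives $D\ge\nu/2+(1-\sigma)/\sigma$. Inserting these bounds in Cases 1 and 2 completes the proof. ∎

We record a bound that holds for every nonempty $\mathcal F$, with no restriction on $s$:
$$|r_{\mathcal F}(x)-g(x)|\le M_g\min\{2,1/D\}.\tag{S.9}$$
For $\nu\ge1$ it follows from $|W|\le M_g$ and $D\ge1/2$. For $\nu=0$ it follows from (S.7).

### D. Proof of Theorem 4

**Part (a).** The formulas for $W$ in Section C can be written together as
$$W=\tfrac12\big(g[1,x]+(-1)^ng[-1,x]\big)+\tfrac12\int_{-1}^1\chi\phi'.$$
The first term is the one found in [16] for complete equispaced grids. Each cell has length at most $2\sigma$, so (S.8) gives $|\int_J\chi|\le6\sigma$ for every interval $J$.

Let $\omega$ be the modulus of continuity of $g''$. Approximating $\phi'$ by a step function with $k$ equal steps gives
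$$\Big|\int_{-1}^1\chi\phi'\Big|\le\omega(2/k)+3k\sigma\|g''\|.$$
With $k=\lceil\sigma^{-1/2}\rceil$, this tends to zero uniformly in $x$ and $\mathcal F$.

Apply Lemma 1(c) when $v\ge\sqrt\delta$, and Lemma 1(b) otherwise. Uniformly in $x$ and $\mathcal F$,
$$1/D\le\tfrac12\gamma_sh\,(v+o(1)).$$
This proves the upper bound in (6).

If $\Gamma_\pm(g)>0$, its maximum is attained at an interior point $\cos\varphi_*$. Take block configurations with $|\varphi-\varphi_*|\le h$. Lemma 1(c) gives $1/D=\frac12\gamma_sh(\sin\varphi_*+o(1))$, which proves the lower bound.

The vanishing cases are as in [16]. If $\Gamma_-(g)=0$, then $g[1,x]=g[-1,x]$ on $(-1,1)$, so $g$ is affine. If $\Gamma_+(g)=0$, then $2xg(x)=(1+x)g(1)-(1-x)g(-1)$. Setting $x=0$ gives $g(1)=g(-1)$, and so $g$ is constant.

**Part (b).** For the two given functions, the error at $x$ equals $\mu/(2D)$ and $1/D$, respectively. Both are positive. For $s\ge1$, take the survivors $z_s,\dots,z_N$ and $x=1$.

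In the odd case $D\le\mu/(1-z_s)^2$, so the error is at least $(1-z_s)^2/2$. In the even case $D\le1/(1-z_s)$, so the error is at least $1-z_s$. Both bounds tend to $2$ as $s/N\to1$, and Theorem 3 supplies the matching upper bound.

Finally, (a) gives $\mathcal E_{N,s}(g)\ge c\sigma$ when $\delta$ is below an absolute constant $\delta_0$. For $\delta\ge\delta_0$ and $s\ge1$, the two bounds just proved are at least $c$. Only finitely many cases with $s=0$ remain, and their errors are positive. ∎

### E. Proof of Theorem 5

**Upper bounds.** By symmetry, assume $\varphi\le\pi/2$. Let $\varphi<\theta\le\varphi+\pi/4$, and let $\kappa\le1$ be the maximum of the sine on $[\varphi,\theta]$. Then $\sin\theta\ge\kappa/\sqrt2$ and $x-\cos\theta\le\kappa(\theta-\varphi)$. Hence
$$|a'(\theta)|\ge\frac1{\sqrt2\,(\theta-\varphi)^2}.$$

Read the workers with angles greater than $\varphi$ in increasing order, and extend their response indicators to an infinite independent sequence. The waiting times $Y_1,Y_2,\dots$ for successive responses are independent and geometric with mean $1/q$. For an integer $k\ge1$, put
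$$T=Y_1+\dots+Y_{2k},\qquad V=Y_2+Y_4+\dots+Y_{2k}.$$
If $T\le N/4$, the first $2k$ responses come from actual workers, with angles at most $\varphi+Th$. Therefore
$$D\ge\sum_{i=1}^k\int_{\vartheta_{2i-1}}^{\vartheta_{2i}}|a'|\ge\frac{V}{\sqrt2\,hT^2}.$$
If $T>N/4$, then $2<8T^2/(NV)$. In both cases, (S.9) gives
$$|r_{\mathcal F}(x)-g(x)|\le\frac{8M_g}N\cdot\frac{T^2}V.\tag{S.10}$$
This bound is trivial if $x$ is a survivor.

Take $k=3$ and $V'=T-V$, an independent copy of $V$. Then $T^4/V^2\le8V^2+8(V')^4/V^2$. We have $\mathbb EV^2\le Cq^{-2}$ and $\mathbb EV^4\le Cq^{-4}$, while
$$\mathbb EV^{-2}\le\sum_{j\ge3}\binom{j-1}2\frac{q^3p^{j-3}}{(j-1)(j-2)}=\frac{q^2}2.$$
Thus $\mathbb E[T^4/V^2]\le Cq^{-2}$, which proves (7).

For general $k$, binomial Chernoff bounds give $T\le4k/q$ and $V\ge k/(2q)$, except with probability $2e^{-ck}$. As $x$ varies, at most $2(N+1)$ different pairs of random variables $(T,V)$ arise. Taking $k=\lceil C\ln(N/\varepsilon)\rceil$ and a union bound in (S.10) proves the uniform estimate.

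**Lower bound.** We may assume $v>0$. Let $k=\lfloor1/q\rfloor\ge1/(2q)$. The $k$ workers with angles nearest to $\varphi$ all straggle with probability $p^k\ge p^{1/q}\ge p/e$. On this event, every survivor is at angular distance at least $kh/2$ from $\varphi$. Each of $A_\pm$ is at most its first term, so (S.1) gives $D\le4N/(vk)\le8qN/v$.

Conditionally on this event, the number of survivors is odd with probability tending to $1/2$. The error for $g(z)=z$ is then $1/D$, and the claim follows. ∎

### F. Proof of Theorem 6

**The denominator.** Let $x\in(-1,1)$ be a point other than a survivor. Let $\tilde D$ be the absolute value of the denominator in (2), and put $b(\theta)=a(\theta)\sin\theta$. With $t=\cos\theta<x$,
$$-b'(\theta)=\frac{1-xt}{(x-t)^2}>0,\qquad\frac d{dt}\,\frac{1-xt}{(x-t)^2}=\frac{2-x^2-xt}{(x-t)^3}>0.$$
So $b$ is decreasing and convex, and $b(\pi)=0$. If both sides contain survivors, (S.2) gives, in the notation of Section A,
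$$2\tilde D\ge\frac{\sin(\psi+\delta)}{x-\xi_-}+\frac{\sin(\psi-\delta)}{\xi_+-x}\ge\frac{2\sin\psi\cos\delta}{\xi_+-\xi_-}=\cot\delta.$$
If one side is empty, it gives $2\tilde D\ge\cot(sh/2)\ge\cot\delta$. By continuity the bound holds at $x=\pm1$. The singularities at interior survivors are removable, so there is no pole in $[-1,1]$.

**The numerator.** Put $Q(\theta)=\phi(\cos\theta)\sin\theta$ and $d_j=Q((j+1)h)-Q(jh)$. Since $Q(0)=Q(\pi)=0$, the error is $|\tilde W|/\tilde D$, where
$$\tilde W=\sum_i(-1)^iQ(\arccos x_i)=-\frac12\sum_{j=0}^{N-1}\chi_jd_j.$$
Write
$$-4\tilde W=\chi_0d_0+\chi_{N-1}d_{N-1}+\sum_{j=1}^{N-1}(\chi_{j-1}d_{j-1}+\chi_jd_j).$$
We have $|Q'|\le M_g$, and $\chi_j=-\chi_{j-1}$ whenever $z_j$ survives. Hence
$$4|\tilde W|\le(2s+2)hM_g+\sum_{j=1}^{N-1}|d_j-d_{j-1}|.$$
For $t\ne x$, the identity $(t-x)\phi''=g''-2\phi'$ gives $|\phi''(t)|\le2\|g''\|/|t-x|$. Moreover,
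$$Q''=-\phi\sin\theta-3\phi'\sin\theta\cos\theta+\phi''\sin^3\theta.$$
By (S.1), $|Q''(\theta)|\le CM_g/|\theta-\varphi|$.

At most four indices satisfy $|jh-\varphi|<2h$, and for these $|d_j-d_{j-1}|\le2hM_g$. For the others, $|d_j-d_{j-1}|\le Ch^2M_g/|jh-\varphi|$. Summing gives $|\tilde W|\le ChM_g(s+\ln N)$. Since $1/\tilde D\le2\tan\delta\le C\delta$, we obtain (8).

**The lower bound.** A central block of stragglers leaves a gap $(\xi_-,\xi_+)$ of length $\ell\ge c\sigma$. Let $g(t)=(t-\xi_-)^3(\xi_+-t)^3/\ell^4$ on the gap and $g=0$ elsewhere. Then $g\in\mathcal C^2[-1,1]$, $M_g\le C$ and $\|g\|=\ell^2/64$. The functions $g$ and $-g$ give the same samples, so any decoder errs by at least $\ell^2/64$ on one of them. ∎

### G. Proof of Theorem 7

**The encoder.** Put $U(\theta)=u(\cos\theta)$. We claim that
$$|U'(\theta)|\le CBK\ln K.\tag{S.11}$$
Let $\eta=\pi/(2K)$ and $\varphi_j=(2j+1)\eta$, and let $\varphi_k$ be nearest to $\varphi$. Put $\rho=(v+1/K)/(2K)$. Using (S.1) and $\sin\varphi_j\ge1/K$, we get
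$$|x-\alpha_j|\ge\rho|j-k|\quad(j\ne k),\qquad|x-\alpha_k|\le\eta(v+\eta)\le5\rho.$$
Write $u=\sum_jw_j\mathbf X_j/w$, where $w=\sum_jw_j$, $w_k=1$, and for $j\ne k$,
$$w_j=(-1)^{j-k}\frac{x-\alpha_k}{x-\alpha_j},\qquad w_j'=(-1)^{j-k}\Big(\frac1{x-\alpha_j}-\frac{x-\alpha_k}{(x-\alpha_j)^2}\Big).$$
Then $\sum|w_j|\le C\ln K$ and $\sum|w_j'|\le C\ln K/\rho$. On each of the ranges $j<k$ and $j>k$, both parts of $w_j'$ alternate in sign and decrease in modulus with $|j-k|$. Hence $|w'|\le12/\rho$.

Next we show that $w\ge1/4$. The points on the other side of $x$ from $\alpha_k$ contribute a nonnegative amount. Those on the same side contribute $1$ if $\alpha_k$ is the only one. Otherwise, with $\alpha_j$ the next point on that side, they contribute at least
$$1-|w_j|=\frac{|\alpha_k-\alpha_j|}{|\alpha_k-\alpha_j|+|x-\alpha_k|}\ge\frac1{1+\pi^2/4}>\frac14.$$
Here we used $|\alpha_k-\alpha_j|\ge(\sin\varphi_k+1/K)/K$ and $|x-\alpha_k|\le\eta(\sin\varphi_k+\eta)$.

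The quotient rule now gives $|u'(x)|\le CB\ln K/\rho$. Since $v/\rho\le2K$, this proves (S.11).

**The decoder.** By (S.11), $G=f\circ U$ is Lipschitz with constant $M=CLBK\ln K$. On one side of $x$, put $\vartheta_0=\varphi$ and $T_i=\sum_{j\ge i}(-1)^{j-1}a(\vartheta_j)$. Summation by parts gives
$$\sum_i(-1)^{i-1}a(\vartheta_i)\big(G(\vartheta_i)-G(\varphi)\big)=\sum_iT_i\big(G(\vartheta_i)-G(\vartheta_{i-1})\big).$$
We have $|T_i|\le a(\vartheta_i)$ for all $i$, and $0\le T_i\le A$ for odd $i$.

The set $J=\bigcup_{i\text{ even}}[\vartheta_{i-1},\vartheta_i]$ satisfies $\int_J|a'|\le A$. By (S.4), the even terms contribute at most $M\Psi(A)$. For odd $i$, we have $\vartheta_i-\vartheta_{i-1}\le h(1+s_i)$, where $s_i$ counts the stragglers strictly between these angles. So the odd terms contribute at most $Mh(S+sA)$.

Adding the two sides and dividing by $D$ gives
$$|r_{\mathcal F}(x)-g(x)|\le M\Big(\frac{2\Psi(D)}D+h\Lambda(x)+hs\Big).$$
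Since $\sigma\le1/2$, the estimates (S.6) prove (9).

**The lower bound.** Take $k=\lfloor K/2\rfloor$, so that $\sin\varphi_k\ge1/\sqrt2$, and take scalar data with $X_k=0$. Then
$$u'(\alpha_k)=\sum_{j\ne k}\frac{(-1)^{j-k}X_j}{\alpha_k-\alpha_j}.$$
Choose $X_j=\pm B$ to make every term positive. Since $|\alpha_k-\alpha_j|\le\pi|j-k|/K$, we get $M_0:=|U'(\varphi_k)|\ge cBK\ln K$. Choose $\varepsilon=\varepsilon(K)\in(0,\pi/4)$ such that $|U'|\ge M_0/2$ on $[\varphi_k-\varepsilon,\varphi_k+\varepsilon]$.

Let the $s$ workers with angles nearest to $\varphi_k$ straggle. Every survivor is then at angular distance at least $sh/2$ from $\varphi_k$. Call it *near* if that distance is at most $\varepsilon$, and *far* otherwise. The values of $u$ at near survivors are at least $M_0h/2$ apart and at least $M_0h/4$ from $0$.

Hence there is a piecewise linear $L$-Lipschitz function $f$, with $f(0)=0$ and $|f|\le LM_0h/4$, that takes the values $\pm LM_0h/4$ at these points with any prescribed signs. Give each the sign of the corresponding coefficient in (1) at $x=\alpha_k$. Then
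$$r_{\mathcal F}(\alpha_k)-f(X_k)\ge\frac{LM_0h}4\cdot\frac{S_{\rm near}-S_{\rm far}}D,$$
where $S_{\rm near}$ and $S_{\rm far}$ are the sums of $1/|\alpha_k-x_i|$ over the two classes.

Comparison with an integral gives $S_{\rm near}\ge h^{-1}\ln\frac{\varepsilon}{(s+1)h}$. By (S.1), $S_{\rm far}\le C/(\varepsilon h)$ and $D\le C/(sh)$. When $N/s$ is large in terms of $K$, the error is therefore at least $cLM_0\,sh\ln(N/s)$, which is the required bound. ∎
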